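# A short proof of time-uniform convergence for a distributed particle filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle filters can be distributed over many processors by resampling locally and exchanging particles from time to time. Míguez and Vázquez (2016) showed that the filter of this kind proposed by Bolić *et al.* (2005) converges uniformly over time as processors are added, provided that the likelihoods are bounded above and below, the optimal filter is stable and the processor weights stay balanced. We prove their theorem, under the same assumptions and for every finite $L_p$ norm, by iterating one inequality. The only probabilistic tool needed is the additivity of the variance over independent summands. A separate argument recovers their convergence rate with a better exponent, which does not depend on the speed of exponential forgetting. An example shows why stability has to be uniform over the initial distributions.

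## 1. Introduction

Resampling makes all the particles of a particle filter (PF) interact, and this is an obstacle to parallel computation. Distributed resampling with non-proportional allocation (DRNA) [1] avoids it by dividing the particles among $M$ processing elements (PEs). Each PE resamples its own $K$ particles, and the PEs trade weighted particles periodically. Following a preliminary result in [2], Míguez and Vázquez [3] showed that the $L_p$ errors of this filter vanish uniformly over time when $M\to\infty$ with $K$ fixed. Their proof builds an almost sure envelope for the weights, bounds higher moments of the sampling and resampling errors separately, and propagates these errors through the nonlinear filtering maps.

Several related analyses are available. Whiteley, Lee and Heine [4] obtain time-uniform bounds for a general class of filters by controlling the sum of the squared weights. Heine and Whiteley [5] apply that framework to local exchange, and show that the time-uniform rate $M^{-1/2}$ can fail when no balance condition is imposed. The shortest related argument we know of is due to Sen and Thiery [6, Section 3.2], who combine a variance bound with a contraction estimate for the filtering maps. The time-uniform results in [4, 6] assume strongly mixing transitions, so they do not cover the merely qualitative stability assumed in [3]. The recent perturbation theory of Del Moral and Gerber [7] works under different conditions on the model, including a local minorization.

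The aim of this paper is an elementary proof of the main theorem of [3]. We treat a complete iteration of one PE as a single bounded random variable. This yields an inequality that moves a test function one step back in time, at a cost proportional to the largest PE weight. We then center the test function so that, after $T$ such steps, its integral is zero. No contraction or Lipschitz estimate for the nonlinear maps is required.

The ingredients have precedents. Restarting the exact filter $T$ steps in the past is the method of Del Moral and Guionnet [8], also followed in [3]. Centering test functions and conditioning unnormalized particle sums are standard techniques [9] (see also [6, Section 4.2]), and groups of particles are treated as units in island models [10]. Our contribution is to arrange these ideas so that the theorem reduces to one inequality.

Section 2 specifies the model and the algorithm. Section 3 contains the analysis: the proof of the main theorem is complete at the end of Section 3.2, and Section 3.3 deals with rates. Section 4 presents the example, and Section 5 concludes.

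## 2. A distributed particle filtering algorithm

### 2.1 State space systems and the optimal filter

Consider a Markov state process on a Borel set $\mathcal X\subseteq\mathbb R^{d_x}$, with prior $\tau_0$ and transition kernels $\tau_n(dx'|x)$. The observations are fixed, and $g_n(x)>0$ denotes the likelihood of the state $x$ at time $n$. We write $\mathcal P(\mathcal X)$ for the probability measures on $\mathcal X$, $B(\mathcal X)$ for the bounded Borel functions with the supremum norm $\|\cdot\|_\infty$, and $(f,\alpha)=\int f\,d\alpha$. For a random variable $X$, we set $\|X\|_p=E[|X|^p]^{1/p}$.

Define the linear operators

$$
Q_nf(x)=\int f(x')g_n(x')\,\tau_n(dx'|x),\qquad \Gamma_{n|s}=Q_{s+1}\cdots Q_n,
$$

with $\Gamma_{n|n}$ the identity. The exact filter started from $\alpha$ at time $s$ is the measure $\Psi_{n|s}(\alpha)$ given by

$$
(h,\Psi_{n|s}(\alpha))=\frac{(\Gamma_{n|s}h,\alpha)}{(\Gamma_{n|s}1,\alpha)}. \tag{1}
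$$

These maps satisfy $\Psi_{n|t}\circ\Psi_{t|s}=\Psi_{n|s}$. The optimal filter is $\pi_n=\Psi_{n|0}(\pi_0)$, where $\pi_0=\tau_0$.

### 2.2 A distributed particle filter

Let $N=MK$, let $n_0\ge1$ be the exchange period, and let $\beta$ be a permutation of the index pairs $(m,k)$, $1\le m\le M$, $1\le k\le K$. Particle $x_n^{(m,k)}$ has unnormalized weight $w_n^{(m,k)*}$, and the $m$-th PE has aggregate weight $W_n^{(m)*}=\sum_k w_n^{(m,k)*}$.

**Algorithm 1** (DRNA [1, 3]).

1. Draw the $x_0^{(m,k)}$ independently from $\tau_0$, each with weight $1/N$.
2. At each time $n\ge1$, carry out the following steps. In (a) and (b), the PEs work independently.

   (a) *Propagation.* Draw $\bar x_n^{(m,k)}\sim\tau_n(\cdot|x_{n-1}^{(m,k)})$ independently. Set $\bar w_n^{(m,k)*}=w_{n-1}^{(m,k)*}g_n(\bar x_n^{(m,k)})$ and $\bar W_n^{(m)*}=\sum_k\bar w_n^{(m,k)*}$.

   (b) *Local resampling.* Draw $\tilde x_n^{(m,1)},\dots,\tilde x_n^{(m,K)}$ independently from $\sum_j (\bar w_n^{(m,j)*}/\bar W_n^{(m)*})\,\delta_{\bar x_n^{(m,j)}}$, and give each of them the weight $\bar W_n^{(m)*}/K$.

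   (c) *Exchange.* If $n_0$ divides $n$, move $\tilde x_n^{(m,k)}$ and its weight to position $\beta(m,k)$. Otherwise leave them in place. The resulting pairs are the $(x_n^{(m,k)},w_n^{(m,k)*})$.

### 2.3 Measure and integral approximations

Let $Z_n=\sum_mW_n^{(m)*}$ be the total weight. The normalized aggregate weights after and before the exchange are $W_n^{(m)}=W_n^{(m)*}/Z_n$ and $\bar W_n^{(m)}=\bar W_n^{(m)*}/Z_n$. The algorithm approximates $\pi_n$ by

$$
\pi_n^N=\frac1{Z_n}\sum_{m,k}w_n^{(m,k)*}\delta_{x_n^{(m,k)}}.
$$

The exchange only relabels weighted particles. Hence $Z_n=\sum_m\bar W_n^{(m)*}$ and, for $n\ge1$,

$$
(f,\pi_n^N)=\sum_{m=1}^M\frac{\bar W_n^{(m)}}{K}\sum_{k=1}^Kf(\tilde x_n^{(m,k)}). \tag{2}
$$

We denote by $\mathcal F_n$ the $\sigma$-algebra generated by the algorithm up to the end of step $n$. A random test function is called $\mathcal F_n$-measurable if it is jointly measurable with respect to $\mathcal F_n$ and the Borel sets of $\mathcal X$.

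## 3. Analysis

### 3.1 Assumptions, preliminary results and notation

We work under the three assumptions of [3]. Let $V_n=\max_m W_n^{(m)}$.

**Assumption 1.** There is $a<\infty$ such that $1/a\le g_n(x)\le a$ for all $n$ and $x$.

**Assumption 2.** For each $h\in B(\mathcal X)$,

$$
\mathcal E(h,T):=\sup_{n\ge0}\ \sup_{\alpha,\eta\in\mathcal P(\mathcal X)}\big|(h,\Psi_{n+T|n}(\alpha))-(h,\Psi_{n+T|n}(\eta))\big|\longrightarrow0\quad\text{as }T\to\infty .
$$

**Assumption 3.** There are constants $c<\infty$, $0\le\epsilon<1$ and $q\ge4$, independent of $M$, such that $E[V_{rn_0}^q]\le c^q/M^{q-\epsilon}$ for all $r\ge1$.

**Remark 1.** The supremum over $\alpha,\eta$ is implicit in [3], where the single bound $\mathcal E(h,T)$ is applied to the measures $\pi_{n-T}^N$ and $\pi_{n-T}$ for all $n$ and $M$. Section 4 shows that the theorem is false without it.

Assumption 1 gives $a\ge1$, $\|Q_nf\|_\infty\le a\|f\|_\infty$, and

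$$
\bar W_n^{(m)*}\le aW_{n-1}^{(m)*},\qquad Z_n\ge Z_{n-1}/a. \tag{3}
$$

Thus $\bar W_n^{(m)}\le a^2V_{n-1}$, and $V_n\le a^2V_{n-1}$ at every step without an exchange. Each time $n$ lies fewer than $n_0$ steps after a multiple of $n_0$, and $V_0=1/M\le V_{n_0}$. Assumption 3 therefore yields

$$
\frac1M\le E[V_n]\le\|V_n\|_q\le\rho_M:=\frac{a^{2n_0}c}{M^{1-\epsilon/q}}\qquad\text{for all }n\ge0. \tag{4}
$$

In particular, $\rho_M\to0$ as $M\to\infty$.

### 3.2 Uniform convergence over time

The following lemma moves a test function one step back in time.

**Lemma 1.** *Let Assumptions 1 and 3 hold. If $n\ge1$ and $f$ is an $\mathcal F_{n-1}$-measurable test function with $|f|\le b$ for a constant $b$, then*

$$
E\big[(f,\pi_n^N)^2\big]\le E\big[(aQ_nf,\pi_{n-1}^N)^2\big]+a^4b^2\rho_M .
$$

**Proof.** Consider the contribution of the $m$-th PE, normalized by the *previous* total weight:

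$$
S_m=\frac{\bar W_n^{(m)*}}{KZ_{n-1}}\sum_{k=1}^Kf(\tilde x_n^{(m,k)}).
$$

By (2) and (3), we have $|(f,\pi_n^N)|\le a\,|\sum_mS_m|$ and $|S_m|\le ab\,W_{n-1}^{(m)}$. Averaging first over the resampling and then over the propagation gives

$$
E[S_m|\mathcal F_{n-1}]
=\frac{1}{Z_{n-1}}E\Big[\sum_k\bar w_n^{(m,k)*}f(\bar x_n^{(m,k)})\,\Big|\,\mathcal F_{n-1}\Big]
=\frac1{Z_{n-1}}\sum_kw_{n-1}^{(m,k)*}\,Q_nf(x_{n-1}^{(m,k)}).
$$

Given $\mathcal F_{n-1}$, the $S_m$ are independent. Their sum thus has conditional mean $(Q_nf,\pi_{n-1}^N)$ and conditional variance at most $a^2b^2\sum_m(W_{n-1}^{(m)})^2\le a^2b^2V_{n-1}$. Hence

$$
E\big[(f,\pi_n^N)^2\,\big|\,\mathcal F_{n-1}\big]\le a^2(Q_nf,\pi_{n-1}^N)^2+a^4b^2V_{n-1}.
$$

Take expectations and use (4). ∎

Iterating the lemma proves the main theorem of [3], which is stated there for $p\le q$.

**Theorem 1.** *Let Assumptions 1–3 hold and fix $K$. For every $h\in B(\mathcal X)$ and every $1\le p<\infty$,*

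$$
\lim_{M\to\infty}\ \sup_{n\ge0}\big\|(h,\pi_n^{MK})-(h,\pi_n)\big\|_p=0 .
$$

**Proof.** By scaling, assume $\|h\|_\infty\le1$. Fix $n\ge0$ and $T\ge1$, and let $s=\max\{n-T,0\}$. Put $\eta=\pi_s^N$ if $s>0$ and $\eta=\pi_0$ if $s=0$, and define

$$
\lambda=(h,\Psi_{n|s}(\eta)).
$$

Then $|\lambda-(h,\pi_n)|\le\mathcal E(h,T)$, the difference being zero when $s=0$.

Set $f_n=h-\lambda$ and $f_{t-1}=aQ_tf_t$ for $s<t\le n$. These functions are $\mathcal F_s$-measurable, and $|f_t|\le2a^{2(n-t)}$. Applying Lemma 1 at $t=n,\dots,s+1$, we obtain

$$
E\big[(h-\lambda,\pi_n^N)^2\big]\le E\big[(f_s,\pi_s^N)^2\big]+4Ta^{4T}\rho_M .
$$

By (1) and the choice of $\lambda$,

$$
(f_s,\eta)=a^{n-s}\big(\Gamma_{n|s}(h-\lambda),\eta\big)=0 .
$$

So $E[(f_s,\pi_s^N)^2]$ vanishes if $s>0$. If $s=0$, it is the variance of an average of $N$ independent samples, and is at most $4a^{4T}/N\le4a^{4T}\rho_M$. In both cases,

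$$
\big\|(h,\pi_n^N)-(h,\pi_n)\big\|_2\le\mathcal E(h,T)+2a^{2T}\sqrt{(T+1)\rho_M}. \tag{5}
$$

The right-hand side does not depend on $n$. Letting $M\to\infty$ and then $T\to\infty$ proves the claim for $p\le2$. For $p>2$, the error $e=(h,\pi_n^N)-(h,\pi_n)$ satisfies $|e|\le2$, so $E[|e|^p]\le2^{p-2}E[e^2]$. ∎

### 3.3 Convergence rates

A rate is also given in [3, Theorem 2], under exponential stability. For completeness we recover that result in a stronger form. As in Remark 1, the stability bound is understood uniformly over the initial measures.

**Assumption 4.** For each $h\in B(\mathcal X)$ there are $T_0<\infty$ and $\nu>0$ such that $\mathcal E(h,T)\le e^{-\nu T}$ for all $T>T_0$.

**Theorem 2.** *Let Assumptions 1, 3 and 4 hold. There is a constant $C<\infty$, depending only on the model and on $n_0$, $c$ and $q$, such that for all $h\in B(\mathcal X)$ and $1\le p\le2q$,*

$$
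\sup_{n\ge0}\big\|(h,\pi_n^{MK})-(h,\pi_n)\big\|_p\le\frac{C\|h\|_\infty}{M^{\frac12-\frac{\epsilon}{2q}}K^{\frac12}} .
$$

**Remark 2.** The exponents of $M$ in [3, Theorem 2] are smaller than $\min\{1,\nu/(1+\log a)\}\big(\frac12-\frac{1+\epsilon}{q}\big)$. Theorem 2 therefore implies that result. For $\epsilon=0$ it gives the Monte Carlo rate $N^{-1/2}$, however small $\nu$ is.

The proof uses two classical facts.

* *Uniform boundedness principle* [11]. A pointwise bounded family of bounded linear functionals on a Banach space is bounded in norm.
* *Marcinkiewicz–Zygmund inequality* [12]. There is a constant $A$, depending only on $q$, such that $\|\sum_i\xi_i\|_{2q}\le A(\sum_ib_i^2)^{1/2}$ for any finitely many independent centered variables with $|\xi_i|\le b_i$.

The product estimate in Step 1 and the telescoping sum in Step 3 are known devices from the theory of Feynman–Kac semigroups [8, 9].

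**Proof of Theorem 2.** It suffices to take $p=2q$.

*Step 1: bounds on the exact filter.* Consider the functionals

$$
h\mapsto(T+1)^2\big[(h,\Psi_{n+T|n}(\alpha))-(h,\Psi_{n+T|n}(\eta))\big],
$$

indexed by $n,T\ge0$ and $\alpha,\eta\in\mathcal P(\mathcal X)$. They are pointwise bounded on $B(\mathcal X)$ by Assumption 4. Hence there is $\kappa<\infty$ such that

$$
\mathcal E(h,T)\le\frac{\kappa\|h\|_\infty}{(T+1)^2}\qquad\text{for all }h\in B(\mathcal X)\text{ and }T\ge0. \tag{6}
$$

For $u\ge t$, Eq. (1) gives

$$
\Gamma_{u+1|t}1(x)=\Gamma_{u|t}1(x)\,\big(Q_{u+1}1,\Psi_{u|t}(\delta_x)\big).
$$

The last factor lies in $[1/a,a]$. By (6), it varies with $x$ by at most $\kappa a/(u-t+1)^2$. Multiplying over $u=t,\dots,n-1$, we find

$$
\frac{\sup_x\Gamma_{n|t}1(x)}{\inf_x\Gamma_{n|t}1(x)}\le R:=\prod_{j\ge1}\Big(1+\frac{\kappa a^2}{j^2}\Big)<\infty\qquad\text{for all }t\le n. \tag{7}
$$

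*Step 2: the error of one iteration.* Let $\omega_t=\max_{m,k}w_t^{(m,k)*}/Z_t$. The squares of the normalized particle weights at time $t$ add up to at most $\omega_t$. We have $\omega_0=1/N$, and $\omega_t=\max_m\bar W_t^{(m)}/K\le a^2V_{t-1}/K$ for $t\ge1$. By (4),

$$
\|\omega_t^{1/2}\|_{2q}\le\sigma:=a\sqrt{\rho_M/K}\qquad\text{for all }t\ge0.
$$

Put $\eta_t=\Psi_{t|t-1}(\pi_{t-1}^N)$ for $t\ge1$, and $\eta_0=\pi_0$. Let $f$ be $\mathcal F_{t-1}$-measurable (deterministic if $t=0$), with $|f|\le b$ and $(f,\eta_t)=0$. We claim that

$$
\|(f,\pi_t^N)\|_{2q}\le4a^2Ab\,\sigma. \tag{8}
$$

For $t=0$, this follows directly from the Marcinkiewicz–Zygmund inequality. For $t\ge1$, the condition $(f,\eta_t)=0$ means that $(Q_tf,\pi_{t-1}^N)=0$. Writing $\bar f_m=\sum_j\bar w_t^{(m,j)*}f(\bar x_t^{(m,j)})/\bar W_t^{(m)*}$, we obtain from (2)

$$
\begin{aligned}
(f,\pi_t^N)={}&\frac{Z_{t-1}}{Z_t}\sum_{m,k}\frac{w_{t-1}^{(m,k)*}}{Z_{t-1}}\Big[(g_tf)(\bar x_t^{(m,k)})-Q_tf(x_{t-1}^{(m,k)})\Big]\\
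&+\sum_{m,k}\frac{\bar W_t^{(m)}}{K}\Big[f(\tilde x_t^{(m,k)})-\bar f_m\Big].
\end{aligned}
$$

Given $\mathcal F_{t-1}$, the brackets in the first sum are independent, centered and bounded by $2ab$. Given $\mathcal F_{t-1}$ and all the $\bar x_t^{(m,k)}$, those in the second sum are independent, centered and bounded by $2b$. Apply the Marcinkiewicz–Zygmund inequality conditionally to each sum, and use $Z_{t-1}/Z_t\le a$. The two terms have $L_{2q}$ norms at most $2a^2Ab\sigma$ and $2Ab\sigma$, which proves (8).

*Step 3: summation.* Fix $n$. Let $\lambda_t=(h,\Psi_{n|t}(\pi_t^N))$ for $0\le t\le n$, and $\lambda_{-1}=(h,\pi_n)$. Then $\lambda_{t-1}=(h,\Psi_{n|t}(\eta_t))$, and the error to be bounded is $\lambda_n-\lambda_{-1}$. For each $t$, define

$$
f=\frac{\Gamma_{n|t}(h-\lambda_{t-1})}{\inf_x\Gamma_{n|t}1(x)} .
$$

By (1), we have $(f,\eta_t)=0$ and $|\lambda_t-\lambda_{t-1}|\le|(f,\pi_t^N)|$. By (1) and (7),

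$$
|f(x)|\le R\,\big|(h,\Psi_{n|t}(\delta_x))-(h,\Psi_{n|t}(\eta_t))\big|\le R\,\mathcal E(h,n-t).
$$

Combining (8) and (6) gives

$$
\|\lambda_n-\lambda_{-1}\|_{2q}\le\sum_{t=0}^n\|\lambda_t-\lambda_{t-1}\|_{2q}\le4a^2AR\kappa\,\|h\|_\infty\,\sigma\sum_{j\ge1}j^{-2}.
$$

Since $\sigma=a^{n_0+1}\sqrt c\;M^{-\frac12+\frac{\epsilon}{2q}}K^{-\frac12}$, the theorem follows. ∎

### 3.4 Discussion

Three choices make the proof of Theorem 1 short.

1. Working with whole PEs merges propagation and resampling into one variance computation, in which $\beta$ never appears.
2. The weights enter only through the expectation of their sum of squares, so no almost sure envelope is needed.
3. Once the test function is centered at $\lambda$, the normalizing constants only have to be bounded from below. Their approximation errors are never estimated.

The argument also shows how little of the hypotheses is used. In Theorem 1, Assumption 3 can be replaced by the weaker condition $\sup_rE[V_{rn_0}]\to0$. Multinomial resampling can be replaced by any conditionally unbiased local scheme run independently on each PE. The exchange permutation may be random or depend on the particles.

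Balance of the weights remains a hypothesis, as it is in [3], and we do not verify it for any particular network. Its difficulty is discussed in [5], and a spectral condition that ensures balance for related algorithms is given in [6].

## 4. An example

We show that Theorem 1 fails if the limit in Assumption 2 is required only for each fixed pair $\alpha,\eta$.

### 4.1 State space model

Let $\mathcal X=\bigcup_{j\ge0}D_j$ with $D_j=\{j\}\times\{0,1\}$. Let $u_j$ be the uniform law on $D_j$, and put $j(n)=\lfloor\sqrt n\rfloor$. Take $g_n\equiv1$, $\tau_0=u_0$, and

$$
\tau_n(\cdot|x)=\begin{cases}\delta_x,&x\in D_{j(n)},\\ u_{j(n)},&\text{otherwise.}\end{cases}
$$

Thus the state carries a bit that is redrawn at square times and frozen in between, and $\pi_n=u_{j(n)}$.

Fix $\alpha$ and $T\ge1$, and put $j=j(n+1)$. If $j(n+T)>j$, then $\Psi_{n+T|n}(\alpha)=\pi_{n+T}$. Otherwise $T\le2j+1$ and $\Psi_{n+T|n}(\alpha)=\alpha|_{D_j}+(1-\alpha(D_j))u_j$. Consequently,

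$$
\sup_{n\ge0}\big|(h,\Psi_{n+T|n}(\alpha))-(h,\pi_{n+T})\big|\le2\|h\|_\infty\sup_{j\ge(T-1)/2}\alpha(D_j)\longrightarrow0
$$

as $T\to\infty$. Stability therefore holds for each fixed pair of initial measures.

### 4.2 Behavior of the filter

Take $K=2$ and $n_0=1$. Let $\beta$ fix $(m,1)$ and send $(m,2)$ to $(m+1,2)$, cyclically in $m$. All the weights equal $1/N$, so Assumptions 1 and 3 hold.

During the steps $j^2<n\le j^2+2j$, the bits are only resampled and exchanged. At each such step, with conditional probability at least $4^{-M}$, every PE that holds a 1 resamples two 1's and passes one to its successor. If any 1 is present, $M$ consecutive steps of this kind make all the bits equal to 1. If none is present, the bits already agree. Agreement persists until the next square time.

The bits therefore agree at time $j^2+2j$ with probability at least $1-(1-4^{-M^2})^{\lfloor2j/M\rfloor}$, which tends to 1 as $j\to\infty$. For $h(j,z)=z$ we have $(h,\pi_n)=\frac12$, and so

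$$
\sup_{n\ge0}\big\|(h,\pi_n^N)-(h,\pi_n)\big\|_p=\tfrac12\qquad\text{for every }M\text{ and }p\ge1 .
$$

## 5. Conclusions

The time-uniform convergence of the DRNA filter follows from one conditional variance bound, iterated over a finite window on a centered test function. The proof keeps the assumptions of [3], covers all finite $L_p$ norms and gives the explicit estimate (5). Under exponential stability, the error is of order $M^{-\frac12+\frac{\epsilon}{2q}}K^{-\frac12}$ uniformly over time. The exponent is therefore governed by the balance of the weights and not by the forgetting rate.

## References

[1] M. Bolić, P. M. Djurić and S. Hong. Resampling algorithms and architectures for distributed particle filters. *IEEE Transactions on Signal Processing*, 53(7):2442–2450, 2005.

[2] J. Míguez. On the uniform asymptotic convergence of a distributed particle filter. In *IEEE 8th Sensor Array and Multichannel Signal Processing Workshop*, 241–244, 2014.

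[3] J. Míguez and M. A. Vázquez. A proof of uniform convergence over time for a distributed particle filter. *Signal Processing*, 122:152–163, 2016. arXiv:1504.01079.

[4] N. Whiteley, A. Lee and K. Heine. On the role of interaction in sequential Monte Carlo algorithms. *Bernoulli*, 22(1):494–529, 2016.

[5] K. Heine and N. Whiteley. Fluctuations, stability and instability of a distributed particle filter with local exchange. *Stochastic Processes and their Applications*, 127, 2017. arXiv:1505.02390.

[6] D. Sen and A. H. Thiery. Particle filter efficiency under limited communication. arXiv:1904.09623, 2019.

[7] P. Del Moral and M. Gerber. A perturbation theory for Feynman–Kac models and their particle interpretations. arXiv:2610.21587, 2026.

[8] P. Del Moral and A. Guionnet. On the stability of interacting processes with applications to filtering and genetic algorithms. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 37(2):155–194, 2001.

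[9] P. Del Moral. *Feynman–Kac Formulae: Genealogical and Interacting Particle Systems with Applications*. Springer, 2004.

[10] C. Vergé, C. Dubarry, P. Del Moral and E. Moulines. On parallel implementation of sequential Monte Carlo methods: the island particle model. *Statistics and Computing*, 25:243–260, 2015.

[11] W. Rudin. *Real and Complex Analysis*, 3rd edition. McGraw-Hill, 1987.

[12] Y. S. Chow and H. Teicher. *Probability Theory: Independence, Interchangeability, Martingales*, 3rd edition. Springer, 1997.
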